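# OPTIMAL CHOICE OF AN OBJECT UNDER AN UNKNOWN CHOICE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $n$ objects, examined in random order, is to be accepted without recall. The best objects are specified by a choice function that is unknown in advance and can be observed only on sets of objects already examined. If this function is path independent, one explicit rule accepts a best object with probability at least $1/e$. For all sufficiently large $n$, the probability that can be guaranteed in this class is exactly the same as for a linear order. If we assume only that removing rejected objects does not change the choice, and that at most $d\le n$ objects are chosen from any set, the guaranteed probability is $(1+o(1))\ln\ln d/\ln d$ as $d\to\infty$.

**1.** Let $N$ be a set of $n$ objects. Suppose that in each nonempty $T\subseteq N$ a nonempty subset $C(T)$ of *best* objects is singled out, and put $C(\varnothing)=\varnothing$. The objects are examined in uniformly random order. When a set $T$ has been examined, the values of the *choice function* $C$ on the subsets of $T$ become known. The object just examined is either accepted, which ends the search, or lost for good. We succeed if the accepted object belongs to $C(N)$.

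Beforehand we know only $n$ and a class $\mathcal K$ containing $C$. The problem is to find

$$V_n(\mathcal K)=\sup_{\text{rules}}\ \inf_{C\in\mathcal K}\mathbf P\{\text{success}\},$$

where randomized rules are allowed.

Dynkin (¹) solved the problem when $C(T)$ is the greatest element of $T$ in a linear order. For $n\ge3$ the answer is

$$p_n=\frac mn\sum_{r=m+1}^n\frac1{r-1},$$

where $m$ is the largest integer with $1/m+\dots+1/(n-1)>1$. Both $m/n$ and $p_n$ tend to $1/e$. His solution uses the excessive functions of the Markov chain of successive records.

For a general $C$ the law of the records is unknown. The process run backwards, however, does not depend on $C$, and we shall construct rules from its excessive functions. We first treat path independent choice functions (§§ 4–6). We then determine what happens when either of the two conditions that make up path independence is dropped (§§ 7, 8).

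**2.** The two conditions are the following.

(H) If $x\in C(T)$ and $x\in T'\subseteq T$, then $x\in C(T')$.

(O) If $C(T)\subseteq T'\subseteq T$, then $C(T')=C(T)$.

Together they are equivalent to Plott's *path independence*, $C(T\cup T')=C(C(T)\cup T')$ (see (², ³)). We use only (H) and (O) themselves. Both hold for the maximal elements of a partial order, for the vertices of a convex hull, and for the list of candidates ranked first by at least one member of a committee.

A path independent function need not be determined by comparisons of pairs. For example, fix $B\subset N$ with $|B|\ge2$, and put $C(T)=B$ if $B\subseteq T$ and $C(T)=T$ otherwise. Here nothing distinguishes the best objects until the last of them has appeared.

Condition (O) alone holds whenever $C(T)$ is the unique maximizer of some utility $U$ over the nonempty subsets of $T$. The task is then to hire a member of the best team, and the members may complement one another in an arbitrary way.

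We write $a(T)=|C(T)|$ and $k=a(N)$. The symbols $T\pm x$ denote adding or removing an object, and $\mathbf M$ denotes expectation.

**3.** Give the objects independent marks $\xi_x$, exponentially distributed with mean 1, and examine them in decreasing order of the marks. This is no additional information, since we can generate $n$ marks ourselves, sort them, and attach them to the objects as they come. The set $T_u=\{x:\xi_x>u\}$ consists of the objects examined before the mark $u$ is reached. As $u$ increases, $T_u$ is a Markov process in which each object disappears at rate 1.

Call $x$ a *record* if $x\in C(T)$, where $T$ is the set examined up to and including $x$. Consider rules that accept only records, with a probability $\pi(T,x,u)$ depending on $T$, on $x$ and on its mark $u$. Let $S(T,u)$ be the conditional probability, given $T_u=T$, that an object of $T$ is accepted. This is an excessive function of the process $(T_u,u)$. Put

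$$Q(T,x,u)=\pi(T,x,u)\,[1-S(T-x,u)].$$

The value $S(T-x,u)$ can be computed from what has been observed. A rule may therefore be defined, by induction on $|T|$, by prescribing $Q$ subject to $0\le Q\le1-S(T-x,u)$.

Condition on $T_u=T\ne\varnothing$, and let $a=a(T)$. Denote by $x^*$ the object of $C(T)$ with the least mark, by $w$ its mark, and put $T^*=T_w$. We shall use the following properties.

a) The pair $(x^*,w)$ has density $e^{-a(w-u)}$ on $C(T)\times(u,\infty)$. Given $x^*,w,T^*$, the marks in $T^*$ exceed $w$ by independent exponential variables of mean 1.

b) Under (O), $C(T^*+x^*)=C(T)$, and no object of $T$ examined after $x^*$ is a record. Consequently

$$S(T,u)=\mathbf M\,[S(T^*,w)+Q(T^*+x^*,x^*,w)].\tag{1}$$

c) Under (O) and (H), $C(T)-x^*\subseteq C(T^*)$.

d) Put $I_af(u)=\int_u^\infty ae^{-a(w-u)}f(w)\,dw$. If $f$ is Lipschitz and vanishes for $u\ge1$, then $I_a(f-f'/a)=f$.

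Property a) is the lack of memory of the exponential law. For b), note that from the arrival of $x^*$ until all of $T$ has been seen, the examined set lies between $C(T)$ and $T$. Property c) follows from b) and (H), and d) follows by integration by parts.

**4.** Assume (H) and (O). Introduce the constants

$$\theta=\ln\frac{2e}{e+1}=0.37988\ldots,\qquad c=1-e^{-\theta}=0.31606\ldots,\qquad \mu=\frac1\theta\ln\frac{e+1}{e-1}=2.0320\ldots$$

and the functions

$$z(u)=(1-e^{u-1})_+,\qquad \lambda(y)=\begin{cases}1-e^{y-1},&y\le2\theta,\\ e^{-\mu y},&y\ge2\theta.\end{cases}$$

Put $\sigma_0=0$, and for $a\ge1$ put

$$\sigma_a(u)=\lambda(au)\quad(u\le\theta),\qquad \sigma_a(u)=z(u)^a\quad(u\ge\theta).$$

The definitions agree at the junctions because $z(\theta)=e^{-\mu\theta}$ and $z(\theta)^2=1-e^{2\theta-1}$. For $a\ge1$ the function $\sigma_a(u)$ is nonincreasing in both $a$ and $u$. Let $\bar\sigma_a=\sigma_a-\sigma_a'/a$, with the derivative taken on the right. Explicitly,

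$$\bar\sigma_a(u)=\begin{cases}1,&u<\theta,\ au<2\theta,\\ (1+\mu)e^{-\mu au},&u<\theta,\ au\ge2\theta,\\ z(u)^{a-1},&\theta\le u<1,\\ 0,&u\ge1.\end{cases}$$

The maximum of $(1-e^{y-1})e^{\nu y}$ over $y$ is $e^\nu\nu^\nu(1+\nu)^{-1-\nu}$. This is less than 1 for $\nu=1.8$ and less than $1.2$ for $\nu=\mu$. The first bound gives $z(u)\le e^{-1.8u}$, so that for all $a\ge1$

$$\sigma_a(u)=1-e^{au-1}\quad(au\le2\theta),\qquad \sigma_a(u)\le e^{-1.8au}\quad(au>2\theta).\tag{2}$$

The second bound gives $\lambda(y)\le1.2e^{-\mu y}$, from which we obtain

$$\sigma_b\le\bar\sigma_a\le1\qquad(b\ge a-1).\tag{3}$$

Only the second line in the formula for $\bar\sigma_a$ needs checking. There $\bar\sigma_a\le(1+\mu)z(\theta)^2<0.65$. Also, since $e^{\mu\theta}<2.2$,

$$\sigma_b(u)\le\lambda(au-u)\le1.2\,e^{\mu\theta}e^{-\mu au}<(1+\mu)e^{-\mu au}.$$

We now define the **rule $R$**. Suppose that a record with mark $u$ changes the number of best objects in the examined set from $b$ to $a$. It is accepted with probability

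$$\frac{\bar\sigma_a(u)-\sigma_b(u)}{1-\sigma_b(u)}.$$

By (H) we have $b\ge a-1$, so by (3) this number lies in $[0,1]$.

**Theorem 1.** *For every $n$ and every choice function satisfying (H) and (O), the rule $R$ succeeds with probability at least $1/e$. If $k\ge2$, it succeeds with probability greater than $0.37$. Each particular best object is accepted with probability at least $0.23/k$.*

Theorem 1 shows that the $1/e$ law does not require comparisons of pairs. It is enough to be told, at each step, whether the newcomer is among the best so far and how many such objects there are. The constant $1/e$ cannot be increased, since $p_n\to1/e$. If the objects arrive at independent times $t$ uniform on $[0,1]$, as in (⁴), we may take $u=-\ln t$, and then $n$ need not be known either.

**5.** Proof of Theorem 1. We have

$$S(T,u)=\sigma_{a(T)}(u).\tag{4}$$

Indeed, if this holds for sets smaller than $T$, the bracket in (1) equals $\bar\sigma_{a(T)}(w)$, and we apply 3, d). In particular, some object is accepted with probability $\sigma_k(0)=1-1/e$. It remains to bound the probability of a wrong acceptance.

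For $J\subseteq C(T)$, let $W(T,J,u)$ be the conditional probability, given $T_u=T$, that an object of $T\setminus J$ is accepted. By 3, a)–c),

$$W(T,C(T),u)=\mathbf M\,W(T^*,C(T)-x^*,w).\tag{5}$$

We show by induction on $j=|J|$ that

$$W(T,J,u)\le\sigma_{j+1}(u).\tag{6}$$

This is trivial for $T=\varnothing$, and it follows from (4) when $a(T)>j$. If $a(T)=j\ge1$, then (5) and the induction hypothesis give

$$W(T,J,u)\le I_j\sigma_j(u).\tag{7}$$

Since $\sigma_j$ is nonincreasing, (3) yields $I_j\sigma_j\le I_{j+1}\sigma_j\le I_{j+1}\bar\sigma_{j+1}=\sigma_{j+1}$. This proves (6).

For $k=1$, inequality (7) bounds the probability of a wrong acceptance by $I_1z(0)=1-2/e$. The theorem follows in this case.

Now let $k\ge2$ and $j=|J|=k-1$. We strengthen (6) by showing that, for $y=ku\le2\theta$,

$$1-W(T,J,u)\ge e^{y-1}\psi(y),\qquad \psi(y)=c+e^{-y/2}-(\sqrt c-\sqrt y)_+^2.\tag{8}$$

Put $a=a(T)$, and note that $u\le y/2\le\theta$. There are three cases.

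*Suppose that $a\ge k$ and $au\ge2\theta$.* By (4),

$$1-W\ge1-\lambda(2\theta)=e^{y-1}e^{2\theta-y}.$$

This gives (8), because $e^{2\theta-y}\ge1+2\theta-y\ge1+e^{-y/2}-e^{-\theta}\ge\psi(y)$.

*Suppose that $a\ge k$ and $au<2\theta$.* For $w<2\theta/a$ we have $\bar\sigma_a(w)=1$. By 3, c) and (2), also $S(T^*,w)\le\sigma_{a-1}(w)=1-e^{(a-1)w-1}$. Counting only the event $x=x^*$, we see that each $x\in C(T)$ is accepted with probability at least

$$\int_u^{2\theta/a}e^{-a(w-u)}e^{(a-1)w-1}\,dw=e^{au-1}\bigl(e^{-u}-e^{-2\theta/a}\bigr).\tag{9}$$

The quantity $1-W$ equals $1-S(T,u)=e^{au-1}$ plus the probability that an object of $J$ is accepted. Put $\rho=a/k\ge1$. Using $j/k\ge1/2$ and $k\ge2$, we get

$$1-W\ge e^{\rho y-1}\Bigl(1+\frac jk\int_y^{2\theta/\rho}e^{-v/k}dv\Bigr)\ge e^{\rho y-1}\bigl(1+e^{-y/2}-e^{-\theta/\rho}\bigr).$$

The last bracket is at least 1. Moreover $e^{(\rho-1)y}\ge1+(\rho-1)y$, and by convexity $e^{-\theta/\rho}\le1-c/\rho$. Therefore

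$$1-W\ge e^{y-1}\bigl(e^{-y/2}+(\rho-1)y+c/\rho\bigr).$$

The sum $(\rho-1)y+c/\rho$ is always at least $2\sqrt{cy}-y=c-(\sqrt c-\sqrt y)^2$, and it is at least $c$ when $y\ge c$. This gives (8).

*Suppose that $a=j$.* Put $\beta=\int_{2\theta}^\infty e^{-2.8v}dv=0.04255\ldots$; then $e(e^{-2\theta}-\beta)>1.15$. From (7), (2) and $ju=y-u$ we obtain

$$1-W\ge e^{ju-1}(2\theta-ju)+e^{ju}(e^{-2\theta}-\beta)\ge e^{y-1}e^{-u}(1.15+2\theta-y+u).$$

For fixed $y$ the last expression decreases in $u$, so we may replace $u$ by $y/2$. This yields

$$1-W\ge e^{y-1}\bigl(e^{-y/2}+e^{-\theta}(0.15+\theta)\bigr).$$

Since $e^{-\theta}(0.15+\theta)>0.36>c$, the proof of (8) is complete.

Apply (5) with $T=N$ and $u=0$. The variable $y=kw$ is exponential with mean 1. Using (8) for $y\le2\theta$, and (6) and (2) for $y>2\theta$, we find

$$\begin{aligned}W(N,C(N),0)&\le\int_0^{2\theta}\bigl(e^{-y}-e^{-1}\psi(y)\bigr)dy+\beta\\&=1-e^{-2\theta}-\frac{2c(1+\theta)-c^2/6}{e}+\beta\\&<0.5323-0.3147+0.0426<0.261.\end{aligned}$$

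Hence the probability of success exceeds $1-1/e-0.261>0.37$.

Finally, (9) with $T=N$ and $u=0$ shows that each best object is accepted with probability at least $(1-e^{-2\theta/k})/e\ge2c/(ek)>0.23/k$. The theorem is proved.

**6.** The margin in Theorem 1 for $k\ge2$ lets us find the exact value for large $n$. Denote by $\mathcal P$ the class of choice functions satisfying (H) and (O).

**Theorem 2.** *For all sufficiently large $n$, $V_n(\mathcal P)=p_n$.*

Thus, for large $n$, the linear orders are least favorable among all path independent choice functions.

Proof. The class $\mathcal P$ contains the linear orders, so $V_n(\mathcal P)\le p_n$. To prove the reverse inequality we modify $R$.

Let $X_r$ be the $r$-th object examined, and let $A_r=\{X_1,\dots,X_r\}$. For $|T|=r$, let $s(T)$ be the probability that $R$ stops within $r$ steps, given $A_r=T$. Let $q(T,x)$ be the probability that it accepts $x$, given $A_r=T$ and $X_r=x$. Then $s(\varnothing)=0$ and

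$$s(T)=\frac1r\sum_{x\in T}[s(T-x)+q(T,x)],\qquad 0\le q(T,x)\le1-s(T-x).\tag{10}$$

Conversely, any pair $s',q'$ satisfying these relations, whose values at $T$ are determined by $C$ on the subsets of $T$, comes from a rule. That rule accepts $x$ with probability $q'(T,x)/(1-s'(T-x))$, where $0/0=0$.

Let $\xi_{(r)}$ be the mark of $X_r$, and put $\xi_{(n+1)}=0$. By (4), $s(T)=\mathbf M\sigma_{a(T)}(\xi_{(r+1)})$. Put $f_r=(1-m/r)_+$ and $f_0=0$. The variables $e^{-\xi_{(r)}}$, $r\le n$, are uniform order statistics, $z(-\ln t)$ is Lipschitz in $t$, and $m/n\to1/e$. Hence

$$\varepsilon=\max_{1\le r\le n}\bigl|\mathbf Mz(\xi_{(r+1)})-f_r\bigr|\to0\qquad(n\to\infty).$$

We have $s(T)\le f_r+\varepsilon$ for all $T$, and $|s(T)-f_r|\le\varepsilon$ when $a(T)=1$.

Define $q'$, and through (10) also $s'$, by induction on $r$:

- If $x\notin C(T)$, put $q'(T,x)=0$.
- If $C(T)=\{x\}$, put $q'(T,x)=1-s'(T-x)$ for $r>m$, and $q'(T,x)=0$ for $r\le m$.
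- If $a(T)\ge2$, put $q'(T,x)=\eta_T\min\{q(T,x),\,1-s'(T-x)\}$, where $\eta_T$ is the largest number in $[0,1]$ for which $s'(T)\le f_r$.

Induction shows that $\eta_T$ exists and that $s'(T)\le f_r$, with equality when $a(T)=1$. The equality uses (O) and the identity $1+(r-1)f_{r-1}=rf_r$ for $r>m$. Call the resulting rule $R'$.

If $C(N)=\{x\}$, then $C(T)=\{x\}$ for every $T$ containing $x$. So $R'$ succeeds with probability at least $n^{-1}\sum_{r>m}(1-f_{r-1})=p_n$.

To treat $k\ge2$, we first check by induction that $|s'-s|\le\varepsilon$. This is already known when $a(T)=1$. Let $a(T)\ge2$. The inequality $q'\le q$ gives $s'(T)\le s(T)+\varepsilon$. If $\eta_T<1$, then $s'(T)=f_r\ge s(T)-\varepsilon$. If $\eta_T=1$, then for each $x\in T$

$$s'(T-x)+q'(T,x)=\min\{s'(T-x)+q(T,x),\,1\}\ge s(T-x)+q(T,x)-\varepsilon,$$

and again $s'(T)\ge s(T)-\varepsilon$.

Put $\Delta_r=q(A_r,X_r)-q'(A_r,X_r)$. Then $\sum_r\mathbf M\Delta_r=s(N)-s'(N)\le\varepsilon$. The variable $\Delta_r$ can be negative only if $r>m$ and $C(A_r)=\{X_r\}$, an event of probability at most $1/r$. On this event

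$$s(A_{r-1})+q(A_r,X_r)=\mathbf M\bar\sigma_1(\xi_{(r)})=\mathbf P\{\xi_{(r)}<1\},$$

so that $-\Delta_r\le\mathbf P\{\xi_{(r)}\ge1\}+\varepsilon$. The number $|T_1|$ of marks exceeding 1 is binomial with mean $n/e$. Therefore

$$\sum_r\mathbf M(-\Delta_r)_+\le\frac{\mathbf M(|T_1|-m)_++n\varepsilon}{m}\to0.$$

It follows that $\sum_r\mathbf M|\Delta_r|\to0$ uniformly in $C$. This sum bounds the difference between the success probabilities of $R$ and $R'$. Hence for $k\ge2$ the rule $R'$ succeeds with probability at least $0.37-o(1)$, which exceeds $p_n$ for large $n$. The theorem is proved.

For the remaining $n\ge3$ we have proved only that $1/e\le V_n(\mathcal P)\le p_n$.

**7.** We now drop condition (H). Denote by $\mathcal O_d$ the class of choice functions that satisfy (O) and have $a(T)\le d$ for all $T$. For $d=n$ the last requirement is void.

**Theorem 3.** *As $d\to\infty$, uniformly in $n\ge d$,*

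$$V_n(\mathcal O_d)=(1+o(1))\,\frac{\ln\ln d}{\ln d}.$$

*The lower bound needs only (O) and $k\le d$. The upper bound holds already for functions in $\mathcal O_d$ that select the subset of greatest utility.*

Proof. Let $d$ be large, and put

$$\ell=\frac{\ln d}{\ln\ln d},\qquad L=\ln d+\ell+\ln\ell,\qquad \varphi(u)=\min\Bigl\{1,\frac{(-\ln u)_+}{L}\Bigr\}.$$

For a record $x$ prescribe

$$Q(T,x,u)=\min\Bigl\{\frac{-\varphi'(u)}{a(T)},\ 1-\varphi(u)\Bigr\}.$$

If $S\le\varphi$ on all sets smaller than $T$, this prescription is admissible. Then (1) and 3, d) give $S(T,u)\le I_a(\varphi-\varphi'/a)(u)=\varphi(u)$, where $a=a(T)$. So the rule is well defined.

Let $1/(k\ell)<u<1/k$. Since $k\le d$, we have $1-\varphi(u)\ge\ell/L$, while $-\varphi'(u)/k=1/(kLu)\le\ell/L$. Thus $Q=1/(kLu)$ whenever $a(T)=k$. By 3, a) and b), the last of the best objects is accepted with probability at least

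$$\int_{1/(k\ell)}^{1/k}ke^{-ku}\frac{du}{kLu}=\frac1L\int_{1/\ell}^1\frac{e^{-y}}y\,dy\ge\frac{\ln\ell-1}{L}=(1-o(1))\frac{\ln\ln d}{\ln d}.$$

For the upper bound put $\kappa=\lceil\ln d\rceil$ and $h=\lfloor\ln d/\ln\kappa\rfloor$. Take disjoint sets $B_1,\dots,B_h\subseteq N$ with $|B_i|=\kappa^{i-1}$. Their total size is at most $\kappa^h\le d$.

For $1\le i\le h$ define a utility $U_i$ as follows. It equals $j$ on $B_j$ for $j\le i$. On the single objects outside $B_1$ it takes distinct values in $(0,1)$, the same for all $i$. It vanishes on all other sets. The corresponding choice function $C_i$ belongs to $\mathcal O_d$, and $C_i(N)=B_i$.

Apply an arbitrary rule to $C_1,\dots,C_h$, with the same order of objects and the same randomization. Let $Y$ be the object, if any, accepted under $C_h$. Let $G_i$ be the event that the last object of $B_i$ precedes the last object of every $B_j$ with $j>i$. Then

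$$1-\mathbf P(G_i)\le\sum_{j>i}\frac{|B_i|}{|B_i|+|B_j|}\le\frac1{\kappa-1}.$$

On $G_i$ the observations under $C_i$ and $C_h$ coincide up to and including the arrival of the last object of $B_i$. So on $G_i$, success under $C_i$ implies $Y\in B_i$. The events $\{Y\in B_i\}$ are disjoint, and hence for some $i$ the probability of success is at most

$$\frac1h+\frac1{\kappa-1}=(1+o(1))\frac{\ln\ln d}{\ln d}.$$

The theorem is proved.

**8.** The decay in Theorem 3 comes from not knowing the number of best objects. Suppose that (O) holds and $k$ is known. Accept the first record for which $a(T)=k$ and $u<1/k$. Induction in (1) gives $S(T,u)\le(1-e^{ku-1})_+$. The probability of success is therefore at least $\int_0^{1/k}ke^{-ku}e^{ku-1}du=1/e$.

Without (O), observation is of no use in the worst case. *For the class of all choice functions satisfying (H), and also for the class of all choice functions, $V_n=1/n$.* Accepting the first object guarantees $1/n$. For the converse, put $C_x(N)=\{x\}$ and $C_x(T)=T$ for $T\ne N$. These functions satisfy (H). We may assume that a rule which reaches the last object accepts it. The law of the accepted object then does not depend on $x$, so for some $x$ the probability of success is at most $1/n$.

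**9.** Best-choice problems with several criteria are treated in the book of Berezovskii and Gnedin (⁵). For the maximal elements of an unknown partial order, Preater (⁶) obtained the guarantee $1/8$. It was raised to $1/4$ in (⁷), slightly above $1/4$ by Kozik (⁸), and to $1/e$ by Freij and Wästlund (⁹). Garrod and Morris (¹⁰) obtained $1/e$ when the number of maximal elements is known, and the first rule of § 8 is a variant of theirs.

Theorem 1 contains the theorem of (⁹), but the method is different. The rule of (⁹) distinguishes one maximal element of the examined set by following a random increasing chain. The example of § 2 has no such chains.

Thresholds depending on the current number of maximal elements were used by Kozik and by Wästlund (¹¹). Wästlund aims at the last of the maximal elements, which leads to a game whose value he found numerically to be about $0.3529<1/e$. Passing this value requires counting the earlier best objects as well, as we do in (8).

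The description of rules by unconditional acceptance probabilities, as in (10), follows the linear programming approach of (¹²). Reversing a random order is the backwards analysis of (¹³). The logarithmic function $\varphi$ of § 7 is akin to the minimax rule of (¹⁴) for an unknown number of objects.

## CITED LITERATURE

¹ E. B. Dynkin, *Dokl. Akad. Nauk SSSR*, **150**, 238 (1963).

² C. R. Plott, *Econometrica*, **41**, 1075 (1973).

³ M. A. Aizerman, A. V. Malishevski, *IEEE Trans. Automat. Control*, **26**, 1030 (1981).

⁴ F. T. Bruss, *Ann. Probab.*, **12**, 882 (1984).

⁵ B. A. Berezovskii, A. V. Gnedin, *The Problem of Best Choice* (in Russian), Moscow, 1984.

⁶ J. Preater, *Oper. Res. Lett.*, **25**, 187 (1999).

⁷ N. Georgiou, M. Kuchta, M. Morayne, J. Niemiec, *Random Structures Algorithms*, **32**, 263 (2008).

⁸ J. Kozik, *Dynamic threshold strategy for universal best choice problem*, DMTCS Proceedings, AofA'10 (2010).

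⁹ R. Freij, J. Wästlund, *Electron. Commun. Probab.*, **15**, 504 (2010); arXiv:1008.3310.

¹⁰ B. Garrod, R. Morris, *Random Structures Algorithms*, **43**, 429 (2013); arXiv:1107.1379.

¹¹ J. Wästlund, *When only the last one will do*, arXiv:1104.3049 (2011).

¹² N. Buchbinder, K. Jain, M. Singh, *Math. Oper. Res.*, **39**, 190 (2014).

¹³ R. Seidel, in *New Trends in Discrete and Computational Geometry*, Berlin, 1993, p. 37.

¹⁴ A. R. Abdel-Hamid, J. A. Bather, G. B. Trustrum, *J. Appl. Probab.*, **19**, 619 (1982).
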